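# On the Best Possible Adaptive Choice of k in Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

An adaptive nearest neighbor classifier inspects the labels around an observation and then decides how many neighbors should vote. This article determines how much any such method can gain. For two smooth populations in $d$ dimensions with nonvanishing second-order bias, the best fixed $k$ has an excess misclassification rate of order $n^{-4/(d+4)}$. We show that the best adaptive choice of $k=o(n)$ has an excess rate asymptotic to a constant times $n^{-6/(d+4)}$, and we express the constant through the Brownian meander. If $d\ge3$ and the densities have smoothness above $3d/(d-2)$, a selector that sees only the ordered labels attains this bound, constant included. For weighted classifiers, the best rate is determined by a persistence exponent. It is $n^{-19/\{4(d+4)\}+o(1)}$ for bagging and, when $d\ge2$, no better than $n^{-5/(d+4)+o(1)}$ for Samworth's optimal weights. Thus weights that beat the plain majority under global tuning lose to it by a power of $n$ under the best local tuning.

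**Key Words:** Bagging; Bayesian strength function; Brownian meander; Minimax rate; Oracle; Persistence exponent; Regret.

## 1. INTRODUCTION

The $k$-nearest neighbor classifier assigns an observation $x$ to the majority class among the $k$ closest training points. Its regret, the excess of its misclassification rate over the Bayes risk, is well understood when $k$ is fixed in advance. For smooth populations whose leading bias term does not vanish, the best $k$ gives a regret of order $n^{-4/(d+4)}$, however many derivatives the densities have (Hall, Park, and Samworth 2008). Optimal nonnegative weights improve only the constant, as does bagging when $d\ge3$ (Samworth 2012). Letting $k$ depend on the marginal density extends the same rate to heavier tails (Cannings, Berrett, and Samworth 2020). Faster rates have been obtained with negative weights (Samworth 2012; Okuno and Shimodaira 2020).

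Ghosh (2007) proposed a different kind of flexibility. His classifier reads the labels of the first $\beta_n$ neighbors of $x$ and selects the $k\le\beta_n$ at which the winning class has the largest Bayesian strength. Other label-dependent selectors were given by Wang, Neskovic, and Cooper (2006), Balsubramani et al. (2019), and Zhao and Lai (2021). The guarantees in these articles concern particular selectors. They leave a natural question open: **what is the smallest regret that any adaptive choice of $k$ can achieve?**

Expansions for fixed $k$ do not apply, because a selector can exploit the noise in the votes. The relevant benchmark is an oracle that is right whenever some $k$ is right. Such oracles serve as empirical yardsticks in classifier selection (see, e.g., Woods, Kegelmeyer, and Bowyer 1997). The closest theory we know concerns ideal local bandwidths in density estimation (Terrell and Scott 1992; Devroye and Lugosi 2000). To our knowledge, the regret of the nearest neighbor oracle has not been determined.

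In this article, we find that regret to first order (Section 2), determine when a data-based selector can attain it (Section 3), and find its exponent for weighted and bagged classifiers (Section 4). The analysis rests on persistence, the probability that a process keeps one sign for a long time (see, e.g., Aurzada and Simon 2015). All proofs are in the Appendix.

## 2. DESCRIPTION OF THE PROBLEM

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. Suppose that $X$ has density $f$, and put $m(x)=E(Y\mid X=x)$. As in Samworth (2012), we measure the regret of a classifier $g$ over a compact set $\Omega$:
$$R(g)=\int_\Omega |m(x)|\,P\{g(x)\ne \operatorname{sgn}m(x)\}\,f(x)\,dx .$$
Throughout, we write
$$\gamma=2/d,\qquad \lambda=1/2+\gamma,\qquad N=n^{4/(d+4)},\qquad\text{so that}\quad (N/n)^\gamma=N^{-1/2}.$$

### 2.1 Adaptive Classifiers and the Oracle

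Let $(X_{(i)},Y_{(i)})$ be the training pair that is $i$th nearest to $x$ in Euclidean distance. An *adaptive classifier with upper bound $\beta_n$* selects some $k\le\beta_n$ at which the vote is not tied, and reports the majority of $Y_{(1)},\dots,Y_{(k)}$. The selection may be any measurable function of $x$ and the training sample.

Put $\xi_i=-Y_{(i)}\operatorname{sgn}m(x)$ and $T_k=\xi_1+\dots+\xi_k$. Then $T_k$ is the lead of the wrong class after $k$ votes. Every adaptive classifier errs on the event $D_{\beta_n}$, where
$$D_K=\{T_k\ge0\text{ for all }k\le K\}.$$
Outside that event, an oracle that knows $m$ can pick a correct $k$. Hence the smallest regret among adaptive classifiers is
$$R_n^*=\int_\Omega|m(x)|\,p_n(x)f(x)\,dx,\qquad p_n(x)=P(D_{\beta_n}).$$

The same lower bound covers other methods, if a tie is counted as an error. For $w_1\ge\dots\ge w_{\beta_n}\ge w_{\beta_n+1}=0$, we have $\sum w_i\xi_i=\sum(w_k-w_{k+1})T_k$. So $R_n^*$ also bounds every classifier with such weights, however they depend on the data. It likewise bounds every vote, with nonnegative weights, among the classifiers with $k\le\beta_n$.

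### 2.2 Large Sample Properties of the Best Misclassification Rate

Let $\Gamma=\{x\in\Omega:m(x)=0\}$, and let $\sigma$ denote surface measure (counting measure if $d=1$). We use the following condition.

**(A)** On an open set containing $\Omega$, the density $f$ is positive, and $f$ and $m$ are twice continuously differentiable. Further, $\nabla m\ne0$ on $\Gamma$, $\sigma(\Gamma)>0$, and $\sigma(\Gamma\cap\partial\Omega)=0$.

Let $v_d$ be the volume of the unit ball and $\nabla^2$ the Laplacian. Define the usual bias coefficient and boundary measure by
$$a(x)=\frac{\nabla^2m(x)+2\nabla m(x)\cdot\nabla\log f(x)}{2d\,\{v_df(x)\}^{\gamma}},\qquad d\nu=\frac{f\,d\sigma}{\|\nabla m\|}.$$

Let $M$ be the Brownian meander, that is, Brownian motion conditioned to stay positive on $(0,1]$. For $b(t)=\alpha t^\gamma-z$, define
$$\Psi(z,\alpha)=\sqrt{\frac2\pi}\;E\exp\Big\{b(1)M(1)-\int_0^1M\,db-\frac12\int_0^1b^2\,dt\Big\},$$
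$$Q(\alpha)=\int_0^\infty z\,\Psi(z,\alpha)\,dz .$$

**Theorem 1.** *The limit $\kappa_d=\lim_{\alpha\to\infty}\alpha^{-3d/(d+4)}Q(\alpha)$ exists in $(0,\infty)$. Suppose that (A) holds and $\beta_n\to\infty$.*

*(i) If $\beta_n/N\to\tau\in[0,\infty)$, then*
$$\beta_n^{3/2}R_n^*\to\int_\Gamma\{Q(\tau^\lambda a)+Q(-\tau^\lambda a)\}\,d\nu .$$
*For $\tau=0$, the limit is $\frac23\sqrt{2/\pi}\;\nu(\Gamma)$.*

*(ii) If $\beta_n/N\to\infty$ and $\beta_n/n\to0$, then*
$$n^{6/(d+4)}R_n^*\to\kappa_d\int_\Gamma|a|^{3d/(d+4)}\,d\nu .$$

*(iii) Let $\Gamma_0$ be the set of $x\in\Gamma$ such that $a(x)E[Y\,I\{\|X-x\|\le r\}]>0$ for all $0<r\le\infty$. Even for $\beta_n=n$,*
$$\liminf n^{6/(d+4)}R_n^*\ge\kappa_d\int_{\Gamma_0}|a|^{3d/(d+4)}\,d\nu .$$

The exponent has a simple explanation. The best fixed $k$ errs with appreciable probability in a band of width $N^{-1/2}$ around $\Gamma$, where an error costs about $N^{-1/2}$. On one side of $\Gamma$, the bias makes the votes with $k\gg N$ wrong, so the oracle must look among the first $O(N)$ neighbors. Their labels are almost fair coin tosses. The wrong class therefore never falls behind with probability of order $N^{-1/2}$. The product of the three factors is $N^{-3/2}=n^{-6/(d+4)}$.

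Ghosh (2007) used $\beta_n=2\sqrt n$. This falls under (i) when $d\le4$, and then no selector has a regret of smaller order than $n^{-3/4}$. For $d\ge5$ it falls under (ii), so a larger bound $\beta_n=o(n)$ cannot improve the limit there.

The limit in (ii) is positive whenever $\int_\Gamma|a|\,d\nu>0$. This holds in Ghosh's example of $N(0,I)$ against $N(0,4I)$ with equal priors, in any dimension. On the boundary, $a$ has the sign of $\nabla^2(f_1-f_2)=d(2.5\log2-0.75)f_1>0$, where $f_1$ and $f_2$ are the two densities.

## 3. A DATA-BASED CHOICE OF k THAT ATTAINS THE BOUND

Since the oracle knows the Bayes rule, one may suspect that its regret is out of reach. We show that it can be matched from the information Ghosh's classifier uses, namely the ordered labels of the first $\beta_n$ neighbors.

Recall that the Bayesian strength $S_k(y)$ is the posterior probability that class $y$ is the more probable one, given $k$ labels and a uniform prior. It exceeds $1/2$ exactly when $y$ has a strict majority among those labels. Fix $s>2$, take $\beta_n=\lceil n^{2s/(2s+d)}\rceil$, and define $\hat g_n(x)$ as follows.

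1. Regress $Y_{(i)}$, $i\le\beta_n$, on the variables $(i/\beta_n)^{j\gamma}$ for integers $0\le j<s/2$, by least squares. Let $\hat m$ be the intercept and $\hat y$ its sign ($+1$ if $\hat m=0$).
2. Select the smallest odd $k\le\beta_n$ that maximizes $S_k(\hat y)$ over odd $k\le\beta_n$.
3. Report the majority of the first $k$ labels.

Step 1 is an extrapolation of the kind used by Samworth (2012) and Okuno and Shimodaira (2020).

In the next theorem, $\Omega$ is the closed unit ball. Let $\mathcal P(s,L)$ consist of the distributions with two properties:

- On the $1/L$-neighborhood of $\Omega$, $f\ge1/L$, and $f$ and $m$ have Hölder norms of order $s$ at most $L$.
- $P\{X\in\Omega,\ |m(X)|\le t\}\le Lt$ for all $t>0$.

**Theorem 2.** *Let $s>2$, let $L$ be sufficiently large, and put*
$$r_n=\max\{n^{-2s/(2s+d)},\ n^{-6/(d+4)}\}.$$

*(i) There are $c,C>0$ such that, for all large $n$,*
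$$c\,r_n\le\inf_g\sup_{\mathcal P(s,L)}R(g)\le\sup_{\mathcal P(s,L)}R(\hat g_n)\le C\,r_n,$$
*where the infimum is over all adaptive classifiers with $k\le n$.*

*(ii) If $d\ge3$ and $s>3d/(d-2)$, then $R(\hat g_n)/R_n^*\to1$ for every distribution in $\mathcal P(s,L)$ that satisfies (A) and $\int_\Gamma|a|\,d\nu>0$.*

Thus a fixed $k$ benefits from two derivatives, whereas an adaptive $k$ benefits from exactly $3d/(d-2)$ when $d\ge3$, and from any number when $d\le2$. Above the threshold, the pilot $\hat y$ is itself more accurate than $\hat g_n$. The purpose of $\hat g_n$ is to show that, in this range, the whole leading term of the regret comes from having to report a majority vote.

## 4. RESULTS FOR WEIGHTED AND BAGGED CLASSIFIERS

Let $w$ be nonincreasing and right-continuous on $[0,\infty)$, with $w(0)=1$ and $0\le w(t)\le Ce^{-ct}$ for some $c,C>0$. The weighted classifier at scale $h\ge1$ reports the sign of $\sum_{i\le n}w\{(i-1)/h\}Y_{(i)}$. Three profiles are of particular interest.

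- The profile $I\{t<1\}$ gives the usual classifier with $k=\lceil h\rceil$.
- The profile $e^{-t}$ gives the bagged 1-nearest neighbor classifier, where each subsample retains each observation independently with probability $1-e^{-1/h}$.
- The profile $(1-t^\gamma)_+$ is the limiting shape of the optimal weights of Samworth (2012).

Let $R^*_{n,w}$ be the smallest regret achievable by selecting $h\in[\ell_n,\beta_n]$ from $x$ and the training sample. For a standard Brownian motion $W$, put
$$Z(h)=\int_0^\infty w(t/h)\,dW(t),\qquad P_w(t)=P\{Z(h)>0\text{ for }1\le h\le t\}.$$
The *persistence exponent* $\theta(w)=-\lim_{t\to\infty}\log P_w(t)/\log t$ exists and is finite (Lemma 4).

**Theorem 3.** *Suppose that (A) holds, $\int_\Gamma|a|\,d\nu>0$, and $1\le\ell_n\le N\le\beta_n=o(n)$. Then, however ties are broken,*
$$R^*_{n,w}=N^{-1}(\ell_n/N)^{\theta(w)}\,n^{o(1)}.$$

**Corollary 1.** *If $\ell_n=1$, then $R^*_{n,w}=n^{-\zeta/(d+4)+o(1)}$, where $\zeta=4\{1+\theta(w)\}$ is given in Table 1.*

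Table 1. Exponents under the best adaptive choice of scale.

| Weights | $w(t)$ | $\theta(w)$ | $\zeta$ |
|---|---|---|---|
| Uniform | $I\{t<1\}$ | $1/2$ | $6$ |
| Linear in rank | $(1-t)_+$ | $1/4$ | $5$ |
| Bagging | $e^{-t}$ | $3/16$ | $19/4$ |
| Samworth, $d\ge2$ | $(1-t^{2/d})_+$ | $\le1/4$ | $\le5$ |
| Samworth, $d=1$ | $(1-t^2)_+$ | $\le5/12$ | $\le17/3$ |

With the best fixed scale, all these classifiers have $\zeta=4$. Smooth weights make the votes at different scales more alike, which leaves the selector fewer chances to find a correct one. Under the conditions of Theorem 2(ii), the data-based unweighted classifier $\hat g_n$ beats Samworth's weights by a factor of at least $n^{1/(d+4)+o(1)}$, even when an oracle chooses their scale at every point.

## 5. CONCLUDING REMARKS

Choosing $k$ from the labels can raise the exponent of the regret by one half of its value, and no more. A polynomial gain does not require bounded values of $k$. By Theorem 3, an oracle restricted to $k\ge\ell_n$ has regret $\ell_n^{1/2}n^{-6/(d+4)+o(1)}$.

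We have treated two classes and the Euclidean metric. We do not have a closed form for $\kappa_d$, and Theorem 3 identifies exponents only. Selecting the metric together with $k$ gives a stronger oracle, which our results do not cover.

## APPENDIX

The positive constants $c$ and $C$ do not depend on $n$ or $x$. An event is *increasing* if it is preserved when a sign $\xi_i$ is changed from $-1$ to $1$. For independent signs, the probability of such an event is nondecreasing in their means. We use the following known facts.

**Result 1.**

(a) Increasing events of independent signs are positively correlated (Harris 1960).

(b) For fair signs, $P(D_K)\sim\sqrt{2/(\pi K)}$. Given $D_K$, the path $T_{\lfloor Kt\rfloor}/\sqrt K$, $0\le t\le1$, converges weakly to $M$ in the uniform topology. The density of $M(1)$ is $re^{-r^2/2}$, $r>0$ (see Bolthausen 1976).

(c) For every $A>0$, fair signs can be coupled with $W$ so that $\sup_{t\le n}|T_{\lceil t\rceil}-W(t)|\le C_A\log n$ with probability $1-O(n^{-A})$ (Komlós, Major, and Tusnády 1976).

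(d) For a centered continuous Gaussian process with fixed variances, the probability of staying above a given boundary is nondecreasing in the correlations. In particular, if the correlations are nonnegative, such events on two intervals are positively correlated (Slepian 1962).

(e) The probability that $\int_0^hW>-1$ for all $h\le t$ is of order $t^{-1/4}$ (Sinai 1992).

(f) A power series with independent standard normal coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to $C\epsilon^{3/8}$ (FitzGerald, Tribe, and Zaboronski 2022; the exponent was also obtained by Poplavskyi and Schehr 2018).

**The ordered labels.** Fix $x\in\Omega$ with $m(x)\ne0$, and let $F$ be the distribution function of $\|X-x\|$. The variables $U_i=F(\|X_{(i)}-x\|)$ are uniform order statistics. Given $U=(U_1,\dots,U_n)$, the labels $Y_{(i)}$ are independent with means $\mu(U_i)$, where $\mu(u)=E\{Y\mid F(\|X-x\|)=u\}$.

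For small $u=F(r)$, $\mu(u)$ is the ratio of the averages of $mf$ and $f$ over the sphere of radius $r$ about $x$. The spherical average of a $C^2$ function $g$ is $g(x)+r^2\nabla^2g(x)/(2d)+o(r^2)$, and $F(r)\sim v_df(x)r^d$. Hence $\mu(u)=m(x)+a(x)u^\gamma+o(u^\gamma)$. With $\alpha(x)=-a(x)\operatorname{sgn}m(x)$, this gives
$$b_i:=E(\xi_i\mid U)=-|m(x)|+\{\alpha(x)+e_x(U_i)\}U_i^\gamma. \tag{A.1}$$
Here $e_x(u)$ is bounded and tends to zero as $u\to0$, uniformly in $x\in\Omega$.

Chernoff's bound for the binomial distribution gives
$$P(|nU_i-i|>t)\le2\exp[-t^2/\{2(i+t)\}]. \tag{A.2}$$
Thus $E_0=\{i/2\le nU_i\le2i\text{ for all }N\le i\le n\}$ has probability at least $1-Ce^{-cN}$. On $E_0$,
$$\big|\,b_i+|m(x)|\,\big|\le CN^{-1/2}(1+i/N)^\gamma\quad\text{for all }i\le n. \tag{A.3}$$

**Lemma 1.** *Suppose that independent signs satisfy $\sqrt K\,E\xi_i=\alpha(i/K)^\gamma-z+o(1)$ uniformly in $i\le K$, as $K\to\infty$. Then $\sqrt K\,P(D_K)\to\Psi(z,\alpha)$.*

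**Proof:** Put $b(t)=\alpha t^\gamma-z$, and first omit the $o(1)$ term. The likelihood ratio with respect to fair signs is $\Lambda=\prod_{i\le K}\{1+K^{-1/2}b(i/K)\xi_i\}$. Summation by parts gives
$$V:=K^{-1/2}\sum_{i\le K}b(i/K)\xi_i=K^{-1/2}\Big\{b(1)T_K-\int_0^1T_{\lfloor Kt\rfloor}\,db(t)\Big\}.$$
Since $\xi_i^2=1$, we have $\log\Lambda=V-\frac12\int_0^1b^2+o(1)$ uniformly in the signs. By Result 1(b), it suffices to show that $\Lambda$ is uniformly integrable for fair signs conditioned on $D_K$.

On $D_K$, $\Lambda\le e^V\le\exp(C\max_{k\le K}T_k/\sqrt K)$. Let $j=\lceil\sqrt K\rceil$. A fair walk reaches $j$ before $-1$ with probability $1/(j+1)$. The strong Markov property and the maximal Hoeffding inequality give, for $y\ge0$,
$$P\Big(D_K,\ \max_{k\le K}T_k\ge j+y\sqrt K\Big)\le e^{-y^2/2}/(j+1).$$
So the conditional tails of $\max T_k/\sqrt K$ are uniformly sub-Gaussian, which proves uniform integrability.

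The same tail bound passes to $\max M$, so $\Psi$ is continuous. For the general case, use the fact that $D_K$ is increasing to compare with the parameters $z\pm\epsilon$, and let $\epsilon\to0$. □

It follows that $\Psi$ is nonincreasing in $z$, nondecreasing in $\alpha$, and at most $\Psi(z-|\alpha|,0)$. The density of $M(1)$ gives $\Psi(z,0)=2E\{W(1)-z\}_+$. Hence $Q$ is finite, and $Q(0)=E\{W(1)_+^3\}/3=\frac13\sqrt{2/\pi}$.

**Lemma 2.** *If $K=\min(\beta_n,\lfloor N\rfloor)\to\infty$, then for large $n$,*
$$p_n(x)\le CK^{-1/2}\exp\{-cKm(x)^2\}.$$
*The constants depend only on a bound for $\sup_u|\mu(u)-m(x)|/u^\gamma$.*

**Proof:** Put $z=\sqrt K|m(x)|$. On $\{U_K\le2K/n\}$, (A.1) gives $b_i\le \bar b:=(C_0-z)/\sqrt K$ for $i\le K$, with a constant $C_0$. On this event we may therefore replace all the means by $\bar b$.

If $z\le C_0$, Lemma 1 with means $C_0/\sqrt K$ bounds the probability of $D_K$ by $CK^{-1/2}$. If $z>C_0$, then $\bar b<0$, and on $D_K$ the likelihood ratio with respect to fair signs is
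$$(1-\bar b^2)^{K/2}\{(1+\bar b)/(1-\bar b)\}^{T_K/2}\le e^{-(z-C_0)^2/2}.$$
Result 1(b) then gives the required bound. Finally, $P(U_K>2K/n)\le2e^{-K/4}\le CK^{-1/2}e^{-z^2/8}$, because $z^2\le K$. □

**Lemma 3.** *Fix $z,\alpha_0,\epsilon>0$. There are $c,u_0,B>0$ such that, for large $n$ and all $x\in\Omega$ with $0<|m(x)|\le z/\sqrt N$ and $\alpha(x)\ge\alpha_0$,*
$$P\big[T_k\ge\sqrt N\{c(k/N)^{1+\gamma}-B\}\text{ for all }k\le u_0n\big]\ge1-\epsilon .$$

**Proof:** Choose $u_0$ so that $|e_x(u)|\le\alpha_0/2$ for $u\le2u_0$. On $E_0$, we have $b_i\ge-z/\sqrt N$ for $i\le u_0n$. For $N\le i\le u_0n$, this lower bound improves by $(\alpha_0/2)\{i/(2n)\}^\gamma$. Summing, with $t=k/N$, we obtain
$$N^{-1/2}\sum_{i\le k}b_i\ge2ct^{1+\gamma}-zt-C .$$

Given $U$, the process $\exp\{2N^{-1/2}\sum_{i\le k}(b_i-\xi_i)-2k/N\}$ is a supermartingale, by Hoeffding's lemma. So, with probability at least $1-e^{-2y}$, we have $N^{-1/2}\sum_{i\le k}(\xi_i-b_i)\ge-y-t$ for all $k$. Take $y$ large, and note that $ct^{1+\gamma}-(z+1)t$ is bounded below. □

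**Proof of Theorem 1:** We first reduce the problem to pointwise limits. Cover $\Gamma$ by finitely many charts in which $m$ is a coordinate, and take a partition of unity. In these charts, the density of $f\,dx$ is continuous and equals that of $d\nu\,dm$ at $m=0$. On the rest of $\Omega$, $|m|$ is bounded below, so Lemma 2 makes its contribution negligible.

On each side of $\Gamma$, substitute $z=\sqrt J\,|m|$, where $J=\beta_n$ in (i) and $J=N$ otherwise. Then $J^{3/2}R_n^*$ becomes an integral of $z\sqrt J\,p_n$, which Lemma 2 dominates by $Cze^{-cz^2}$. Since $\sigma(\Gamma\cap\partial\Omega)=0$, it remains to find the limit of $\sqrt J\,p_n(x_n)$ when $x_n$ tends to an interior point $x$ of $\Omega$ on $\Gamma$, from one side, with $\sqrt J|m(x_n)|=z>0$. Along such a sequence, $\alpha(x_n)\to\alpha$, where $\alpha=a(x)$ on one side and $\alpha=-a(x)$ on the other.

For $K\to\infty$ with $K=O(N)$, let $G_K=\{\max_{i\le K}|nU_i-i|\le K^{2/3}\}$. By (A.2), $P(G_K^c)=o(K^{-1/2})$. By (A.1), uniformly on $G_K$ and in $i\le K$,
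$$\sqrt K\,b_i=\alpha\,(K/N)^\lambda(i/K)^\gamma-\sqrt K|m(x_n)|+o(1). \tag{A.4}$$

(i) Take $K=\beta_n$. Lemma 1 gives $\sqrt{\beta_n}\,p_n(x_n)\to\Psi(z,\tau^\lambda\alpha)$. Integrating over $z$ and both sides of $\Gamma$ proves the claim.

(ii) Fix $\tau>0$ and take $K=\lfloor\tau N\rfloor$. Lemma 1 and (A.4) give, uniformly on $G_K$,
$$\sqrt N\,P(D_K\mid U)\to H_\tau(z,\alpha):=\tau^{-1/2}\Psi(\tau^{1/2}z,\tau^\lambda\alpha).$$
The events $D_K$ decrease in $K$. Lemma 1, applied to the means $N^{-1/2}\{\alpha(i/N)^\gamma-z\}$, therefore shows that $H_\tau$ decreases to a limit $H$ as $\tau\to\infty$. Thus $\limsup\sqrt N\,p_n(x_n)\le H(z,\alpha)$. If $\alpha\le0$, then $H_\tau\le\sqrt{2/(\pi\tau)}$, so $H=0$.

If $\alpha>0$, let $D'=\{T_k\ge0\text{ for }K<k\le\beta_n\}$. By Lemma 3, $P(D')\ge1-\epsilon$ for a sufficiently large fixed $\tau$ and all large $n$. Result 1(a) gives
$$p_n(x_n)\ge E\{P(D_K\mid U)P(D'\mid U)I_{G_K}\},$$
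so that
$$\liminf\sqrt N\,p_n(x_n)\ge(1-\epsilon)H_\tau(z,\alpha)\ge(1-\epsilon)H(z,\alpha).$$
Hence $\sqrt N\,p_n(x_n)\to H(z,\alpha)$, and $H(z,\alpha)\ge(1-\epsilon)H_\tau(z,\alpha)>0$.

For every $\alpha>0$, dominated convergence gives
$$\int_0^\infty zH(z,\alpha)\,dz=\lim_{\tau\to\infty}\tau^{-3/2}Q(\tau^\lambda\alpha).$$
Since $3/(2\lambda)=3d/(d+4)$, the limit $\kappa_d$ exists and is finite, and this integral equals $\kappa_d\alpha^{3d/(d+4)}$. Applying the previous paragraph to one distribution with $a\neq0$ on $\Gamma$, such as the normal example of Section 2.2, shows that $\kappa_d>0$. Where $a(x)\ne0$, exactly one side of $\Gamma$ has $\alpha=|a(x)|>0$. This proves (ii).

(iii) Let $x\in\Gamma_0$ and $\alpha>0$. On $E_0$, the $k$th neighbor of $x_n$ is at distance at least some $r_0>0$ for all $k>u_0n$. The function $(x',r)\mapsto E[Y\,I\{\|X-x'\|\le r\}]$ is continuous on $\Omega\times[r_0,\infty]$. For $x'$ near $x$, it therefore has the sign of $a(x)$ and is bounded away from zero.

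The uniform law of large numbers over balls now shows that $T_k>0$ for all $k>u_0n$, with probability tending to one. So the lower bound in (ii) remains valid at $x$, and Fatou's lemma completes the proof. □

**Proof of Theorem 2:** *Upper bound.* Odd Taylor terms vanish on averaging over a sphere. So the spherical averages of $f$ and $mf$, and the ratio $F(r)/r^d$, are polynomials in $r^2$ up to $O(r^s)$. Solving $u^\gamma=F(r)^\gamma$ for $r^2$ by successive substitution gives
$$\mu(u)=m(x)+\sum_{1\le j<s/2}a_j(x)u^{j\gamma}+O(u^{s/d}),$$
with coefficients and remainder bounded uniformly over $\Omega$ and $\mathcal P(s,L)$.

Write $\hat m=\sum_{i\le\beta_n}c_iY_{(i)}$. The normalized design matrix converges to the nonsingular Gram matrix of the functions $t^{j\gamma}$ on $[0,1]$, so $|c_i|\le C/\beta_n$. Also, $\sum c_i=1$ and $\sum c_ii^{j\gamma}=0$ for $1\le j<s/2$. Therefore
$$\hat m-m(x)=\sum_ic_i\{Y_{(i)}-\mu(U_i)\}+\sum_ja_j(x)\sum_ic_i\{U_i^{j\gamma}-(i/n)^{j\gamma}\}+O(U_{\beta_n}^{s/d}).$$

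Each of the three terms has $L_4$ norm $O(\beta_n^{-1/2})$. For the first, use Hoeffding's inequality given $U$. For the second, (A.2) gives $\|nU_i/i-1\|_q\le C_qi^{-1/2}$ for every $q$. Combine this with $|y^p-1|\le C_p(|y-1|+|y-1|^{\max(p,1)})$, valid for $y\ge0$ and $p>0$, and sum over $i$. For the third, use (A.2) and $(\beta_n/n)^{s/d}=O(\beta_n^{-1/2})$.

Thus $\hat y$ is wrong with probability at most $\min\{1,C\beta_n^{-2}m(x)^{-4}\}$. Summing over dyadic ranges of $|m|$, with $P\{X\in\Omega,|m(X)|\le t\}\le Lt$, shows that its regret is $O(1/\beta_n)$. If $\hat y$ is right and $D_{\beta_n}$ fails, the first $k$ with $T_k<0$ is odd, so Step 2 selects a correct vote. Hence
$$R_n^*\le R(\hat g_n)\le R_n^*+Cn^{-2s/(2s+d)}.$$
Lemma 2 and the same dyadic summation give $R_n^*\le CN^{-3/2}$ uniformly over the class. This proves the upper bound in (i). Part (ii) follows from Theorem 1(ii), since $2s/(2s+d)>6/(d+4)$ is equivalent to $s(d-2)>3d$.

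*Lower bound.* Let $X$ be uniform on $[-2,2]^d$. First take $m(x)=(e^{x_1/2}-1)/2$. Then $a>0$, and symmetry in $x_1$ together with $\cosh>1$ off the origin shows that $\Gamma_0=\Gamma$. Theorem 1(iii) gives the bound $cn^{-6/(d+4)}$.

The other bound follows from the usual hypercube argument (see, e.g., Audibert and Tsybakov 2007). Put $\delta=n^{-1/(2s+d)}$. Choose at least $c\delta^{1-d}$ disjoint balls of radius $\delta$ in $\Omega$, with centers $x^{(j)}$ on $\{x_1=0\}$. Let $0\le\varphi\le1$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. For signs $\omega_j$ and a small fixed $\epsilon$, put
$$m_\omega(x)=x_1/4+\epsilon\delta^s\sum_j\omega_j\varphi\{(x-x^{(j)})/\delta\}.$$
These functions have bounded Hölder norms and $\partial m_\omega/\partial x_1\ge1/8$, so the distributions belong to $\mathcal P(s,L)$.

Changing one $\omega_j$ changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\epsilon^2\delta^{2s+d}=C\epsilon^2$. The total variation distance is therefore at most $1/2$. On $\{\|x-x^{(j)}\|\le\delta/2,\ |x_1|\le2\epsilon\delta^s\}$, which has volume at least $c\delta^{d-1+s}$, we have $\omega_jm_\omega\ge\epsilon\delta^s/2$. Averaged over $\omega$, any classifier errs at each such point with probability at least $1/4$. Its average regret is thus at least $c\delta^{1-d}\delta^{d-1+s}\delta^s=cn^{-2s/(2s+d)}$. □

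For the remaining proofs, let $\rho$ be the probability measure on $(0,\infty)$ with $\rho((t,\infty))=w(t)$, and put $T_k=T_n$ for $k>n$. Then
$$A_h:=\sum_{i\le n}w\{(i-1)/h\}\xi_i=\int T_{\lceil th\rceil}\,\rho(dt),\qquad Z(h)=\int W(th)\,\rho(dt).$$
We use strong approximation and a change of drift, methods applied to persistence problems by Dembo et al. (2002) and Aurzada and Dereich (2013).

**Lemma 4.** *The exponent $\theta=\theta(w)$ exists and is finite. Fix a real number $B$. As $K\to\infty$, uniformly in $1\le\ell\le K$,*
$$P\{Z(h)>B(\sqrt\ell+h/\sqrt K)\text{ for }\ell\le h\le K\}=(\ell/K)^\theta K^{o(1)}.$$

**Proof:** The process $Z$ is continuous and self-similar, with nonnegative correlations. Result 1(d) gives $P_w(tt')\ge P_w(t)P_w(t')$, and continuity gives $P_w(t)>0$ for $t$ near one. By subadditivity, $\theta$ exists and is finite. This also proves the case $B=0$, where the probability is $P_w(K/\ell)$.

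For general $B$, add to $W$ the drift with derivative
$$\psi=\frac{|B|}{\int_0^1w}\big(\ell^{-1/2}I_{[0,\ell]}+K^{-1/2}I_{[0,K]}\big).$$
Since $w$ is nonincreasing, this raises $Z(h)$ by $\int w(t/h)\psi(t)\,dt\ge|B|(\sqrt\ell+h/\sqrt K)$ for $\ell\le h\le K$. The norm $\|\psi\|_2$ is bounded. By the Cameron–Martin formula and Hölder's inequality, for each $\eta\in(0,1)$, an event of probability $p$ has probability at most $C_\eta p^{1-\eta}$ after the shift.

Let $p_B$ be the probability in the statement. For $B<0$ we obtain $p_0\le p_B\le C_\eta p_0^{1-\eta}$, and for $B>0$ we obtain $p_B\le p_0\le C_\eta p_B^{1-\eta}$. Since $\eta$ is arbitrary, the result follows. □

**Proof of Theorem 3:** The oracle errs whenever $A_h>0$ throughout $[\ell_n,\beta_n]$, and only if $A_h\ge0$ throughout that interval. Put $\ell'=\max(\ell_n,\log^2n)$.

*Coupling.* Condition on $U$, on the event $E_0$. Realize $\xi_i=\operatorname{sgn}(V_i+b_i)$ with $V_i$ independent and uniform on $[-1,1]$. By Chernoff's bound, the number of $i\le k$ with $\xi_i>\operatorname{sgn}V_i$ exceeds $\sum_{i\le k}b_i^++y$ with probability at most $e^{-y}$. The same holds for $\xi_i<\operatorname{sgn}V_i$ with $b_i^-$.

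Apply Result 1(c) to the fair signs $\operatorname{sgn}V_i$. Outside an event of probability $O(n^{-\theta-1})$, we have $|W(t)|\le t$ for $t\ge n$, and for $t\le n$,
$$-C\log n-2\sum_{i\le\lceil t\rceil}b_i^-\le T_{\lceil t\rceil}-W(t)\le C\log n+2\sum_{i\le\lceil t\rceil}b_i^+ .$$
Fix $\tau\ge1$, replace $t$ by $th$, and integrate against $\rho$, using (A.3). For $h\le\tau N$, the range $th>n$ contributes $o(1)$, because $\rho$ has exponential tails. Thus, for $\ell'\le h\le\tau N$,
$$A_h\le Z(h)+C_\tau(\sqrt{\ell'}+h/\sqrt N), \tag{A.5}$$
and, if $|m(x)|\le N^{-1/2}$,
$$A_h\ge Z(h)-C_\tau(\sqrt{\ell'}+h/\sqrt N). \tag{A.6}$$
The exceptional probabilities are negligible compared with $(\ell_n/N)^\theta n^{o(1)}$.

*Upper bound.* By (A.5) with $\tau=1$ and Lemma 4, the error probability is at most $(\ell_n/N)^\theta n^{o(1)}$, uniformly in $x$. By (A), the integral of $|m|f$ over $\{x\in\Omega:|m|\le N^{-1/2}\log n\}$ is $O(N^{-1}\log^2n)$.

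For the other $x$, (A.3) gives $E(A_N\mid U)\le-c\sqrt N\log n$ on $E_0$. The squared weights in $A_N$ sum to $O(N)$, so Hoeffding's inequality gives $P(A_N\ge0)\le Ce^{-c\log^2n}$. This proves the upper bound.

*Lower bound.* Choose a point of $\Gamma$ interior to $\Omega$ at which $a\ne0$. Near it, on one side of $\Gamma$, we have $\alpha(x)\ge\alpha_0>0$. The integral of $|m|f$ over the part of this region where $|m|\le N^{-1/2}$ is at least $c/N$. For $x$ in that part, we treat three ranges of $h$.

First, let $E_1=\{T_k\ge1\text{ for }1\le k\le\lceil\log^4n\rceil\}$. On $E_0$, the conditional law of the signs involved is within total variation $O(N^{-1/2}\log^4n)$ of that of fair signs. So $P(E_1\mid U)\ge c/\log^2n$ by Result 1(b). On $E_1$, for $h\le\log^2n$ and large $n$,
$$A_h\ge1-(n+1)w(\log^2n)>0.$$

Second, let $E_2=\{A_h>0\text{ for }\ell'\le h\le\tau N\}$. By (A.6) and Lemma 4, $P(E_2\mid U)\ge(\ell_n/N)^\theta n^{o(1)}$ on $E_0$, for each fixed $\tau$.

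Third, let $E_3=\{A_h>0\text{ for }\tau N\le h\le\beta_n\}$. Apply Lemma 3 with $z=1$ and $\epsilon=1/4$, and put $t_0=u_0n/(2h)$. Use that lemma for $t\le t_0$, and $T_{\lceil th\rceil}\ge-2th$ for $t>t_0$. With probability at least $3/4$, for all $h\le\beta_n$,
$$A_h\ge\sqrt N\Big[(h/N)^{1+\gamma}\Big\{c\int_{t\le t_0}t^{1+\gamma}\rho(dt)-C\int_{t>t_0}t^{1+\gamma}\rho(dt)\Big\}-B\Big].$$
Since $\beta_n=o(n)$, $t_0\to\infty$ uniformly in $h$. Hence $P(E_3\cap E_0)\ge1/2$ for a large fixed $\tau$ and all large $n$.

The events $E_1,E_2,E_3$ are increasing, and the oracle errs on their intersection. Applying Result 1(a) given $U$, and integrating over $E_0$, shows that the error probability is at least $(\ell_n/N)^\theta n^{o(1)}$. Integration over $x$ completes the proof. □

**Proof of Corollary 1:** For uniform weights, $Z=W$, and the reflection principle gives $\theta=1/2$.

For linear weights, $hZ(h)=\int_0^hW$. By Result 1(d), restricting the event in Result 1(e) to $1\le h\le t$ changes its probability by a bounded factor. The restricted event lies between $\{Z>0\text{ on }[1,t]\}$ and $\{Z>-1\text{ on }[1,t]\}$. Lemma 4 then gives $\theta=1/4$.

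For bagging, the correlation of $Z(h)$ and $Z(h')$ is $2\sqrt{hh'}/(h+h')$. This is also the correlation of the Gaussian power series at the points $(h-1)/(h+1)$ and $(h'-1)/(h'+1)$. The interval in Result 1(f) corresponds to a range of $h$ whose endpoints have ratio $(1-\epsilon)^2/\epsilon^2$. Hence $\theta=3/16$.

For $w(t)=(1-t^\gamma)_+$, direct integration shows that the correlation of $Z(1)$ and $Z(e^u)$, $u\ge0$, is
$$c_\lambda(u)=\frac{\lambda e^{-u/2}-\frac12e^{-\lambda u}}{\lambda-\frac12}=P(2\mathcal E_1+\mathcal E_2/\lambda>u),$$
where $\mathcal E_1,\mathcal E_2$ are independent standard exponential variables. Linear weights correspond to $\lambda=3/2$. For $d\ge2$ we have $\lambda\le3/2$, so $c_\lambda\ge c_{3/2}$, and Result 1(d) gives $\theta\le1/4$. For $d=1$ we have $\lambda=5/2$ and $c_{5/2}(u)\ge c_{3/2}(5u/3)$, so $\theta\le5/12$. □

## REFERENCES

Audibert, J.-Y., and Tsybakov, A. B. (2007), "Fast Learning Rates for Plug-in Classifiers," *The Annals of Statistics*, 35, 608–633.

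Aurzada, F., and Dereich, S. (2013), "Universality of the Asymptotics of the One-Sided Exit Problem for Integrated Processes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 236–251.

Aurzada, F., and Simon, T. (2015), "Persistence Probabilities and Exponents," in *Lévy Matters V*, Cham: Springer.

Balsubramani, A., Dasgupta, S., Freund, Y., and Moran, S. (2019), "An Adaptive Nearest Neighbor Rule for Classification," *Advances in Neural Information Processing Systems*, 32.

Bolthausen, E. (1976), "On a Functional Central Limit Theorem for Random Walks Conditioned to Stay Positive," *The Annals of Probability*, 4, 480–485.

Cannings, T. I., Berrett, T. B., and Samworth, R. J. (2020), "Local Nearest Neighbour Classification With Applications to Semi-Supervised Learning," *The Annals of Statistics*, 48, 1789–1814.

Dembo, A., Poonen, B., Shao, Q.-M., and Zeitouni, O. (2002), "Random Polynomials Having Few or No Real Zeros," *Journal of the American Mathematical Society*, 15, 857–892.

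Devroye, L., and Lugosi, G. (2000), "Variable Kernel Estimates: On the Impossibility of Tuning the Parameters," in *High Dimensional Probability II*, Boston: Birkhäuser.

FitzGerald, W., Tribe, R., and Zaboronski, O. (2022), "Asymptotic Expansions for a Class of Fredholm Pfaffians and Interacting Particle Systems," *The Annals of Probability*, 50, 2409–2474.

Ghosh, A. K. (2007), "On Nearest Neighbor Classification Using Adaptive Choice of k," *Journal of Computational and Graphical Statistics*, 16, 482–502.

Hall, P., Park, B. U., and Samworth, R. J. (2008), "Choice of Neighbor Order in Nearest-Neighbor Classification," *The Annals of Statistics*, 36, 2135–2152.

Harris, T. E. (1960), "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Komlós, J., Major, P., and Tusnády, G. (1976), "An Approximation of Partial Sums of Independent RV's, and the Sample DF. II," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 34, 33–58.

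Okuno, A., and Shimodaira, H. (2020), "Extrapolation Towards Imaginary 0-Nearest Neighbour and Its Improved Convergence Rate," *Advances in Neural Information Processing Systems*, 33.

Poplavskyi, M., and Schehr, G. (2018), "Exact Persistence Exponent for the 2D-Diffusion Equation and Related Kac Polynomials," *Physical Review Letters*, 121, 150601.

Samworth, R. J. (2012), "Optimal Weighted Nearest Neighbour Classifiers," *The Annals of Statistics*, 40, 2733–2763.

Sinai, Ya. G. (1992), "Distribution of Some Functionals of the Integral of a Random Walk," *Theoretical and Mathematical Physics*, 90, 219–241.

Slepian, D. (1962), "The One-Sided Barrier Problem for Gaussian Noise," *Bell System Technical Journal*, 41, 463–501.

Terrell, G. R., and Scott, D. W. (1992), "Variable Kernel Density Estimation," *The Annals of Statistics*, 20, 1236–1265.

Wang, J., Neskovic, P., and Cooper, L. N. (2006), "Neighborhood Size Selection in the k-Nearest-Neighbor Rule Using Statistical Confidence," *Pattern Recognition*, 39, 417–423.

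Woods, K., Kegelmeyer, W. P., and Bowyer, K. (1997), "Combination of Multiple Classifiers Using Local Accuracy Estimates," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19, 405–410.

Zhao, P., and Lai, L. (2021), "Efficient Classification With Adaptive KNN," *Proceedings of the AAAI Conference on Artificial Intelligence*, 35.
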